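# $k$-Submodular Interdiction under Moment Ambiguity: The Defender's Budget Is the Threshold for Closing the Gap between Risk-Receptiveness and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Bansal bracket the defender's expected reward in $k$-submodular interdiction between a distributionally risk-receptive value and a distributionally robust value. We determine how much moment information makes this interval short. We consider monotone objectives, and ambiguity sets that exactly match the moments of independent attack outcomes up to order $t$. Let $D$ be the defender's total budget, and suppose that each attack fails with probability at least $p$. First moments bound the ratio of the two endpoints by $1/p$. For every fixed $p\in(0,1)$, we prove that the worst-case ratio over all instances tends to $1/p$ if $t/D\to0$, and to $1$ if $t/D\to\infty$. The positive result is uniform in the number of sites, the number of types and the failure probabilities. The negative result holds for $k=1$ on $D$ sites, and it extends to any $e^{o(D)}$ moment functions fixed before the objective. Its proof constructs submodular functions from an exact junta theorem, which we derive from an entropy inequality on the Boolean cube.

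## 1 Introduction

Submodular functions describe the value of a set of sensors or features, and $k$-submodular functions allow each selected item to have one of $k$ types. In the $k$-submodular interdiction problem ($k$-SIP) of Park and Bansal [1], an attacker tries to block some of these choices. Each attack may fail. A defender observes the outcome and then makes the best available selection within a budget.

The joint distribution of the outcomes is known only to lie in an ambiguity set. The attacker's best case over this set gives the distributionally risk-receptive (DRR) problem, and the worst case gives the distributionally robust (DRO) problem. A central proposal of [1] is to read the two optimal values like a confidence interval. One of the ambiguity sets used there is defined by moments, and the experiments draw independent outcomes with failure probability $1/4$.

This raises the question of how many moments are needed before the interval is short. If every failure probability is at least $p$, first moments put the endpoints within a factor $1/p$ of each other. Moments of all orders reduce the interval to a point. One might expect steady progress between these extremes. We show instead that, in the worst case, asymptotically all of the progress occurs at orders proportional to the defender's budget.

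### 1.1 Contributions and Organization of the Paper

Throughout, the objective is monotone, the prescribed moments are exactly those of independent outcomes, and $D$ is the defender's total budget.

1. **Order $O(D)$ suffices.** Moments up to order $O(D\varepsilon^{-1}\log(2/\varepsilon))$ determine the expected reward under every attack within a factor $1\pm\varepsilon$ (Theorem 4). This follows from a two-sided comparison for all increasing events whose minimal sets have size at most $D$ (Theorem 3).
2. **Order $o(D)$ is no better than order one in the worst case.** For fixed $p$, the ratio of the endpoints can still be $1/p-o(1)$. On $D$ sites, the same holds for any $e^{o(D)}$ moment functions chosen before the objective (Theorem 6).
3. **The threshold also governs the choice of attack.** Above it, one attack is nearly optimal for all distributions in the ambiguity set. Below it, there are instances in which every attack loses a factor $2/(1+\sqrt p)-o(1)$ under some distribution in the set (Corollary 7).

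Section 2 reviews related work, and Section 3 gives the formulations. Section 4 states the results and then proves them. Section 5 concludes.

## 2 Literature Review

### 2.1 Interdiction and Distributional Ambiguity

Tanınmış and Sinnl [2] developed cutting planes for deterministic submodular interdiction. Kang and Bansal [3] studied risk-receptive and robust multistage interdiction, and Park and Bansal [1] treated $k$-submodular defenders. These papers focus on exact algorithms. For a monotone submodular function and first moments, Agrawal et al. [4] bound the ratio of the largest expectation to the independent expectation by $e/(e-1)$. Our negative results concern the smallest expectation, which is the risk-receptive endpoint.

### 2.2 Submodular Functions under Limited Independence

The closest construction to ours is that of Balcan and Harvey [5]. They build matroids that have low rank on prescribed members of a large family of sparse sets. Their gap is about the inverse square root of the density of the sets. For every fixed density, Theorem 5 gives a gap arbitrarily close to the inverse of the density, on exponentially many sets.

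Dughmi et al. [6] show that pairwise independent sets with small marginals can have very low matroid rank. Chekuri et al. [7] show that pairwise independence does not guarantee a constant approximation for nonnegative submodular maximization. Remark 2 extends this failure, in expectation, to every order $o(n)$ on $n$ elements. In contrast, Adamczyk et al. [8] give special distributions of polynomial support that approximate the uniform expectation of every nonnegative submodular function.

Our construction keeps a bounded class of monotone functions closed under modified unions and intersections. This idea is present in [5] and in Razborov's approximation method [9]. It requires exact dependence on few coordinates, whereas Friedgut's junta theorem [10] gives approximate dependence. We obtain exactness by differentiating entropy along a Schrödinger bridge, following the approach of Léonard as developed by Samson [11]. In our version the reference measure moves with the bridge.

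### 2.3 Bounded Independence and Increasing Events

For unbiased bits, Bazzi's theorem [12] and DNF sparsification [13] show that independence of order about $D^2$ determines the probability of a width-$D$ DNF up to a small additive error. Theorem 3 needs only order $O(D)$. It applies to increasing events with arbitrary marginals, and it allows a small change in those marginals. The derandomized sunflower lemmas of Sheshadri [14] and Cavalar et al. [15] are closely related to its lower inequality.

Our proof uses the first-term decomposition and squaring argument of [12, 16], an error majorant in the spirit of Braverman [17], and the minimal-fragment count of Park and Pham [18].

## 3 $k$-Submodular Interdiction under Moment Ambiguity: Formulations

Let $N=\{1,\dots,n\}$ be the set of sites, and let $\mathbb X(N,k)$ be the set of $k$-tuples of disjoint subsets of $N$. The objective $f:\mathbb X(N,k)\to\mathbb R_+$ is monotone and $k$-submodular, with $f(\boldsymbol\emptyset)=0$. We use only that its marginal gains are nonnegative and do not increase as the tuple grows. For $k=1$, it is an ordinary monotone submodular function.

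An attack is a vector $\mathbf x$ in a nonempty set $\mathcal X\subseteq\{0,1\}^{kn}$. Let $F\subseteq N$ be the random set of sites at which an attack would fail. The defender has budgets $D_1,\dots,D_k$ with total $D\ge1$, and obtains
$$Q(\mathbf x,F)=\max\big\{f(\mathbf S):\ \mathbf S\in\mathbb X(N,k),\ |S_q|\le D_q\ \forall q,\ \ i\in F\text{ whenever }i\in S_q\text{ and }x_{q,i}=1\big\}.$$

For $\mathbf p\in[0,1]^N$, let $\pi_{\mathbf p}$ be the product distribution on $2^N$ with marginals $\mathbf p$, and put $\mathbf p^W=\prod_{i\in W}p_i$. A scalar subscript means that all marginals are equal. We use the same notation on other ground sets.

**Definition 1** (Moment Matching Set). For $t\ge1$, let $\mathfrak P_t(\mathbf p)$ be the set of distributions $P$ on $2^N$ such that $P(W\subseteq F)=\mathbf p^W$ whenever $|W|\le t$.

Equivalently, $P$ and $\pi_{\mathbf p}$ give the same expectation to every polynomial of degree at most $t$ in the indicator vector of $F$. The DRR, risk-neutral and DRO objectives are
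$$\Phi_R(\mathbf x)=\min_{P\in\mathfrak P_t(\mathbf p)}\mathbb E_PQ(\mathbf x,F),\qquad \Phi_N(\mathbf x)=\mathbb E_{\pi_{\mathbf p}}Q(\mathbf x,F),\qquad \Phi_A(\mathbf x)=\max_{P\in\mathfrak P_t(\mathbf p)}\mathbb E_PQ(\mathbf x,F).$$
Their minima over $\mathcal X$ are denoted by $\Phi_R^*\le\Phi_N^*\le\Phi_A^*$.

**Definition 2** (Worst-Case Width). Let $\Gamma(p,t,D)$ be the supremum of $\Phi_A^*/\Phi_R^*$ over all instances with total defender budget at most $D$, all $p_i\ge p$, and $\Phi_R^*>0$. Both $n$ and $k$ are unrestricted.

An *up-set* is a family closed under taking supersets. A *down-set* is a family closed under taking subsets.

**Observation 1.** *Fix an attack $\mathbf x$.*

*(a) For every $\tau$, the family $\{F:Q(\mathbf x,F)>\tau\}$ is an up-set whose minimal sets have size at most $D$.*

*(b) If a random set $B$ contains each site with probability at least $\theta$, then $\mathbb E\,Q(\mathbf x,F\cap B)\ge\theta\, Q(\mathbf x,F)$ for every fixed $F$.*

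*(c) If all $p_i\ge p>0$, then $\Phi_A(\mathbf x)\le\Phi_R(\mathbf x)/p$. Hence $\Gamma(p,t,D)\le1/p$.*

*Proof.* A feasible selection uses at most $D$ sites, which gives (a). For (b), we use the argument behind the cuts of [1, 2]. Order the sites of an optimal selection for $F$, and let $\rho_i\ge0$ be the successive marginal gains. They sum to $Q(\mathbf x,F)$. The restriction of the selection to $B$ is feasible for $F\cap B$ and has value at least $\sum_{i\in B}\rho_i$. Taking expectations gives (b). By (a) and (b), $pQ(\mathbf x,N)\le\mathbb E_PQ(\mathbf x,F)\le Q(\mathbf x,N)$ for all $P\in\mathfrak P_t(\mathbf p)$, which gives (c). $\square$

## 4 The Moment Threshold: Results and Proofs

**Theorem 2.** *Fix $p\in(0,1)$. Along any sequence of pairs of positive integers $(t,D)$,*
$$\Gamma(p,t,D)\longrightarrow\begin{cases}1/p&\text{if }t/D\to0,\\ 1&\text{if }t/D\to\infty.\end{cases}$$
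*The first limit is approached by instances with $k=1$ and all $p_i=p$.*

Sections 4.1 and 4.2 state the results behind the two limits. All proofs are in Section 4.3.

### 4.1 Above the Threshold

**Theorem 3.** *Let $\mathcal U\subseteq2^N$ be an up-set whose minimal sets have size at most $D$. Let $\mathbf p\in[0,1]^N$, $0<\eta\le1/2$ and $t\ge13D\eta^{-1}\ln(14/\eta)$. Put $p_i^-=(1-\eta)p_i$ and $p_i^+=\min\{1,(1+2\eta)p_i\}$. Then every $P\in\mathfrak P_t(\mathbf p)$ satisfies*
$$(1-\eta)\,\pi_{\mathbf p^-}(\mathcal U)\le P(\mathcal U)\le(1+\eta)\,\pi_{\mathbf p^+}(\mathcal U).$$

**Theorem 4.** *Let $0<\varepsilon<1$ and $t\ge52D\varepsilon^{-1}\ln(56/\varepsilon)$. For all $n$, $k$ and $\mathbf p$, and every attack $\mathbf x$,*
$$(1-\varepsilon)\Phi_N(\mathbf x)\le\Phi_R(\mathbf x)\le\Phi_A(\mathbf x)\le(1+\varepsilon)\Phi_N(\mathbf x).$$

**Remark 1.** In [1], the objective may also depend on random data. Theorem 4 then applies to each realization of the data, provided that the moment conditions hold conditionally on it.

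### 4.2 Below the Threshold

Fix $p\in(0,1)$ and $0<\delta<(1-p)/3$.

**Definition 3** (Regular Family). Sets $A_1,\dots,A_M\subseteq N$ are *$d$-regular* if, for all $y\subseteq J\subseteq\{1,\dots,M\}$ with $|J|\le d$, the number of sites $i$ with $\{j\in J:i\in A_j\}=y$ lies within a factor $1\pm\delta$ of $np^{|y|}(1-p)^{|J\setminus y|}$.

**Theorem 5.** *There is $d=d(p,\delta)$ with the following property. For every $2d$-regular family $A_1,\dots,A_M\subseteq N$, there is a monotone submodular $f:2^N\to[0,1]$ with $f(\emptyset)=0$ and $f(N)=1$ such that*

*(i) $f(A_j)\le p+3\delta$ for all $j$;*

*(ii) $f(S)=1$ whenever $A_1,\dots,A_M,S$ is $2d$-regular;*

*(iii) $f(S)\ge|S|/((1+\delta)n)$ for all $S$.*

**Theorem 6.** *There is $\gamma=\gamma(p,\delta)>0$ such that the following holds for all sufficiently large $n$. Let $g_1,\dots,g_m:2^N\to\mathbb R$ be arbitrary, with $m\le e^{\gamma n}$. Then there are a distribution $P$ and a monotone submodular $f$, with $f(\emptyset)=0$, $f(N)=1$ and property (iii), such that*
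$$\mathbb E_Pg_\lambda=\mathbb E_{\pi_p}g_\lambda\ \ \text{for all }\lambda,\qquad \mathbb E_Pf\le p+4\delta,\qquad\mathbb E_{\pi_p}f\ge1-\delta .$$

Since $P$ matches the moments exactly, it also belongs to any set that allows a tolerance around them.

**Corollary 7.** *(a) Under the assumptions of Theorem 4, a minimizer of $\Phi_N$ is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal for every $P\in\mathfrak P_t(\mathbf p)$.*

*(b) Fix $p\in(0,1)$ and $\varepsilon>0$. If $t/D$ is sufficiently small, there is an instance with $k=1$, all $p_i=p$, a cardinality budget for the attacker, and defender budget at most $D$, with the following property. For every $\mathbf x\in\mathcal X$, some $P\in\mathfrak P_t(\mathbf p)$ satisfies*
$$\mathbb E_PQ(\mathbf x,F)\ge\Big(\frac2{1+\sqrt p}-\varepsilon\Big)\min_{\mathbf x'\in\mathcal X}\mathbb E_PQ(\mathbf x',F),$$
*and the minimum on the right is positive.*

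**Remark 2.** Apply Theorem 6 to all monomials of degree at most $t$, where $1\le t=o(n)$. The function $f(S)-|S|/((1+\delta)n)$ is nonnegative and submodular. Its mean is at most $5\delta$ under $P$ and at least $1-p-\delta$ under $\pi_p$. Thus, without monotonicity, independence of order $o(n)$ guarantees no constant fraction of the independent expectation.

### 4.3 Proofs of Theorems 2–6 and Corollary 7

#### 4.3.1 The Upper Bound

Write $\|\cdot\|_{\mathbf p}$ for the norm of $L^2(\pi_{\mathbf p})$. The functions $\chi_V^{\mathbf p}(F)=\prod_{i\in V}(\mathbf 1[i\in F]-p_i)$, for $V\subseteq N$, form a basis and are orthogonal under $\pi_{\mathbf p}$. Let $\psi^{\le\ell}$ and $\psi^{>\ell}$ be the parts of $\psi$ with $|V|\le\ell$ and $|V|>\ell$ in this basis. Put $\psi|_W(F)=\psi(F\cup W)$.

We use two averaging operators, each with an associated vector $\mathbf p'$:

- $H^-\varphi(F)=\mathbb E\,\varphi(F\cap B)$ with $B\sim\pi_{1-\eta}$, and $p_i'=(1-\eta)p_i$;
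- $H^+\varphi(F)=\mathbb E\,\varphi(F\cup B)$ with $B\sim\pi_{\eta\mathbf p}$, and $p_i'=\eta p_i+(1-\eta p_i)p_i$.

**Lemma 8.** *Let $H$ be either operator, and let $|W|\le D\le\ell$. For every function $\varphi$,*
$$\big\|(H\varphi)^{>\ell}|_W\big\|_{\mathbf p}^2\le9^D(1+\eta)^{D-\ell}\max_{V\subseteq W}\big\|\varphi((\,\cdot\setminus W)\cup V)\big\|_{\mathbf p'}^2 .$$

*Proof.* We have $H\chi_V^{\mathbf p'}=\big(\prod_{i\in V}\sigma_i\big)\chi_V^{\mathbf p}$, where $\sigma_i=1-\eta$ for $H^-$ and $\sigma_i=1-\eta p_i$ for $H^+$. In both cases $\sigma_i^2p_i(1-p_i)\le p_i'(1-p_i')/(1+\eta)$. By orthogonality,
$$\|(H\psi)^{>j}\|_{\mathbf p}^2\le(1+\eta)^{-j}\|\psi\|_{\mathbf p'}^2.\tag{1}$$

Expand $\varphi=\sum_{V\subseteq W}\chi_V^{\mathbf p'}\varphi_V$, where $\varphi_V$ does not depend on the coordinates in $W$. The function $\varphi_V$ is obtained by taking differences in $V$ and averages in $W\setminus V$. Hence $\|\varphi_V\|_{\mathbf p'}$ is at most $2^{|V|}$ times the largest norm on the right side of the lemma. Moreover,
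$$(H\varphi)^{>\ell}|_W=\sum_{V\subseteq W}\Big(\prod_{i\in V}\sigma_i(1-p_i)\Big)(H\varphi_V)^{>\ell-|V|}.$$
Now use the triangle inequality, (1), and $\sum_{V\subseteq W}2^{|V|}\le3^D$. $\square$

**Proof of Theorem 3.** Put $\beta=\eta/3$ and $\ell=D+\lceil6D\eta^{-1}\ln(14/\eta)\rceil$. Then
$$t\ge2(D+\ell)\qquad\text{and}\qquad(288/\eta)^D(1+\eta)^{D-\ell}\le\beta^2.\tag{2}$$

*Lower inequality.* List the minimal sets of $\mathcal U$ as $S_1,S_2,\dots$. Let $c_a(F)$ be the indicator that no $S_b$ with $b<a$ is contained in $F\cup S_a$. This function is nonincreasing and does not depend on the coordinates in $S_a$. Also $\mathbf 1_{\mathcal U}=\sum_a\mathbf 1[S_a\subseteq F]\,c_a$. With $e_a=(H^-c_a)^{>\ell}$, we can therefore write $H^-\mathbf 1_{\mathcal U}=g+e$, where
$$g=\sum_a(1-\eta)^{|S_a|}\mathbf 1[S_a\subseteq F]\,(H^-c_a)^{\le\ell},\qquad e=\sum_a(1-\eta)^{|S_a|}\mathbf 1[S_a\subseteq F]\,e_a .$$

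The polynomial $g$ has degree at most $D+\ell$ and vanishes outside $\mathcal U$. Hence $\mathbf 1_{\mathcal U}\ge2g-g^2$. Each $e_a$ has mean zero and does not depend on the coordinates in $S_a$, so $e$ has mean zero under $\pi_{\mathbf p}$. Writing $\mu^-=\pi_{\mathbf p^-}(\mathcal U)$, we obtain
$$P(\mathcal U)\ge2\mu^--\|g\|_{\mathbf p}^2,\qquad\|g\|_{\mathbf p}\le\sqrt{\mu^-}+\|e\|_{\mathbf p}.\tag{3}$$

To bound $e$, put $\mathbf r=\mathbf p^-/2$ and $\gamma_a=\mathbb E_{\pi_{\mathbf r}}c_a$. The union of two independent samples from $\pi_{\mathbf r}$ has a product law with marginals at most $\mathbf p^-$. Thus every nonincreasing indicator $c$ satisfies $\mathbb E_{\pi_{\mathbf p^-}}c\le(\mathbb E_{\pi_{\mathbf r}}c)^2$. Since all $r_i\le1/2$, for $V\subseteq W$ and $|W|\le D$ we get
$$\mathbb E_{\pi_{\mathbf p^-}}c_a((F\setminus W)\cup V)\le\big(\mathbb E_{\pi_{\mathbf r}}c_a(F\setminus W)\big)^2\le4^D\gamma_a^2 .$$
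Lemma 8 gives $\|e_a|_{S_b}\|_{\mathbf p}^2\le36^D(1+\eta)^{D-\ell}\gamma_a^2$ for all $a,b$. Expand $e^2$, apply Cauchy–Schwarz to each term, and use $(1-\eta)^{|S_a|+|S_b|}\mathbf p^{S_a\cup S_b}\le4^D\mathbf r^{S_a\cup S_b}$. This yields
$$\|e\|_{\mathbf p}^2\le144^D(1+\eta)^{D-\ell}\sum_a\mathbf r^{S_a}\gamma_a\sum_b\mathbf r^{S_b\setminus S_a}\gamma_b .$$

If $S_b\cap S_a=V$, then $\mathbf r^{S_b\setminus S_a}\gamma_b$ is the probability under $\pi_{\mathbf r}$ that $b$ is the first index with $S_b\subseteq F\cup V$. Grouping the terms by $V$ shows that the inner sum is at most $2^D$. Also $\sum_a\mathbf r^{S_a}\gamma_a=\pi_{\mathbf r}(\mathcal U)\le\mu^-$. By (2), $\|e\|_{\mathbf p}^2\le\beta^2\mu^-$. Now (3) gives $P(\mathcal U)\ge(2-(1+\beta)^2)\mu^-\ge(1-\eta)\mu^-$.

*Upper inequality.* Put $\mu^+=\pi_{\mathbf p^+}(\mathcal U)$. Draw $B\sim\pi_{\eta\mathbf p}$, and let $\mathcal U_B=\{F:F\cup B\in\mathcal U\}\supseteq\mathcal U$. Let $\mathcal M_B$ be the family of minimal sets of $\mathcal U_B$. Its members are disjoint from $B$ and have size at most $D$.

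We count these sets as in [18]. For each $Z\in\mathcal U$, fix a minimal set $S(Z)\subseteq Z$ of $\mathcal U$. If $G\in\mathcal M_B$ and $Z=B\cup G$, then minimality gives $G=S(Z)\setminus B\subseteq S(Z)$. The pair $(Z,G)$ determines $B$, and $\pi_{\eta\mathbf p}(B)(\eta\mathbf p)^G\le\pi_{\eta\mathbf p}(Z)$. Therefore
$$\mathbb E_B\sum_{G\in\mathcal M_B}\mathbf p^G\le(2/\eta)^D\pi_{\eta\mathbf p}(\mathcal U)\le(2/\eta)^D\mu^+.\tag{4}$$

Let $h_B=H^+\mathbf 1_{\mathcal U_B}$ and $g_B=h_B^{\le\ell}$. Pointwise,
$$\mathbf 1_{\mathcal U}\le|g_B|+\mathbf 1_{\mathcal U_B}|1-g_B|.\tag{5}$$
For the first term, $\mathbb E_Pg_B^2=\|g_B\|_{\mathbf p}^2\le\mathbb E_{\pi_{\mathbf p}}h_B$. The average of this bound over $B$ is the probability of $\mathcal U$ under the product law with marginals $1-(1-p_i)(1-\eta p_i)^2\le p_i^+$. It is thus at most $\mu^+$.

For the second term, $h_B=1$ on $\mathcal U_B$, so $1-g_B=h_B^{>\ell}$ there. Moment matching and Lemma 8 give
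$$\begin{aligned}\mathbb E_P\big[\mathbf 1_{\mathcal U_B}(1-g_B)^2\big]&\le\sum_{G\in\mathcal M_B}\mathbb E_P\big[\mathbf 1[G\subseteq F](1-g_B)^2\big]\\&=\sum_{G\in\mathcal M_B}\mathbf p^G\big\|h_B^{>\ell}|_G\big\|_{\mathbf p}^2\le9^D(1+\eta)^{D-\ell}\sum_{G\in\mathcal M_B}\mathbf p^G .\end{aligned}$$
By (4) and (2), its average over $B$ is at most $\beta^2\mu^+$. Apply the triangle inequality to (5) in $L^2$ of the pair $(F,B)$. It gives $P(\mathcal U)\le(1+\beta)^2\mu^+\le(1+\eta)\mu^+$. $\square$

**Proof of Theorem 4.** Take $\eta=\varepsilon/4$. Apply Theorem 3 to the up-sets of Observation 1(a), and integrate over $\tau\ge0$. For every $P\in\mathfrak P_t(\mathbf p)$, this gives
$$(1-\eta)\,\mathbb E_{\pi_{\mathbf p^-}}Q\le\mathbb E_PQ\le(1+\eta)\,\mathbb E_{\pi_{\mathbf p^+}}Q .$$
By Observation 1(b), $\mathbb E_{\pi_{\mathbf p^-}}Q\ge(1-\eta)\Phi_N(\mathbf x)$ and $\mathbb E_{\pi_{\mathbf p^+}}Q\le(1+2\eta)\Phi_N(\mathbf x)$. Finally, $(1-\eta)^2\ge1-\varepsilon$ and $(1+\eta)(1+2\eta)\le1+\varepsilon$. $\square$

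#### 4.3.2 The Lower Bound

Put $r=p+\delta$ and $u=p+2\delta$. A family $\mathcal Z\subseteq2^J$ is *order-convex* if $x\subseteq w\subseteq y$ and $x,y\in\mathcal Z$ imply $w\in\mathcal Z$. We write $\mathrm{KL}$ for relative entropy.

**Lemma 9.** *Let $J$ be finite and let $\mathcal Z\subseteq2^J$ be order-convex. If $X\subseteq Y$ are random members of $\mathcal Z$, then*
$$(2+4\delta^2)\ln\frac1{\pi_r(\mathcal Z)}\le\mathrm{KL}(X\|\pi_p)+\mathrm{KL}(Y\|\pi_u).$$

*Proof.* *Step 1: pairs of product form.* Consider any random pair in $2^J$ whose law has the form $\alpha(x)\beta(y)\mathbf 1[x\subseteq y]$ with $\alpha,\beta\ge0$. Add each element of $Y\setminus X$ to $X$ independently with probability $s$. The resulting set has law $\nu_s=a_sb_s$, where
$$a_s(w)=\sum_{x\subseteq w}\alpha(x)s^{|w\setminus x|},\qquad b_s(w)=\sum_{y\supseteq w}\beta(y)(1-s)^{|y\setminus w|}.$$
Put $\Delta=2\delta$, $\theta=p+s\Delta$ and $E(s)=\mathrm{KL}(\nu_s\|\pi_\theta)$. We claim that
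$$(2+\Delta^2)\,E(1/2)\le E(0)+E(1).\tag{6}$$
By continuity, we may assume that $\alpha$ and $\beta$ are everywhere positive.

Drop the subscript $s$, and write $w+i$ for $w\cup\{i\}$. Define $L\varphi(w)=\sum_{i\notin w}\varphi(w+i)$. Then $\partial_sb=-Lb$ and $\partial_sa=L^{\mathsf T}a$. Hence, for any function $\varphi$ depending smoothly on $s$,
$$\frac d{ds}\sum_wa\varphi=\sum_wa\,(L+\partial_s)\varphi .$$
Abbreviate $b=b(w)$, $b_i=b(w+i)$ and $b_{ij}=b(w+i+j)$, with all indices outside $w$. Direct differentiation gives
$$(L+\partial_s)(b\ln b)=\sum_i\Big(b_i\ln\frac{b_i}b-b_i\Big),$$
$$(L+\partial_s)^2(b\ln b)=\sum_{i\ne j}\Big(b_{ij}\ln\frac{b_{ij}b}{b_ib_j}-b_{ij}+\frac{b_ib_j}b\Big)+\sum_i\frac{b_i^2}b .$$
Each term of the double sum is nonnegative, since $v\ln(v/v')-v+v'\ge0$ for $v,v'>0$.

For an edge $(w,w+i)$ of the cube, put $\kappa=a(w)b(w+i)$, $\nu^0=\nu(w)$ and $\nu^1=\nu(w+i)$. We have proved the first inequality below. The second follows by complementing all sets and reversing time:
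$$\Big(\sum_w\nu\ln b\Big)''\ge\sum_{\text{edges}}\frac{\kappa^2}{\nu^0},\qquad\Big(\sum_w\nu\ln a\Big)''\ge\sum_{\text{edges}}\frac{\kappa^2}{\nu^1}.$$

The mean size $\bar m=\sum_w\nu(w)|w|$ is affine in $s$. With sums over edges, it satisfies $\bar m'=\sum\kappa$, $\bar m=\sum\nu^1$ and $|J|-\bar m=\sum\nu^0$. Now
$$E=\sum_w\nu\ln a+\sum_w\nu\ln b-\bar m\ln\theta-(|J|-\bar m)\ln(1-\theta).$$
Differentiating twice, completing squares and applying Cauchy–Schwarz, we get
$$E''\ge\sum_{\text{edges}}\bigg[\frac{\big(\kappa-\frac{\Delta\nu^0}{1-\theta}\big)^2}{\nu^0}+\frac{\big(\kappa-\frac{\Delta\nu^1}\theta\big)^2}{\nu^1}\bigg]\ge\Delta^2\sum_{\text{edges}}(\nu^0+\nu^1)\frac{(\omega-\theta)^2}{\theta^2(1-\theta)^2},$$
where $\omega=\nu^1/(\nu^0+\nu^1)$.

The binary relative entropy satisfies $\mathrm{kl}(\omega\|\theta)\le(\omega-\theta)^2/(\theta(1-\theta))$, and $\theta(1-\theta)\le1/4$. Subadditivity of entropy for product measures [19, Chapter 4] states that $E\le\sum_{\text{edges}}(\nu^0+\nu^1)\,\mathrm{kl}(\omega\|\theta)$. Together these give $E''\ge4\Delta^2E$.

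The function $\psi(s)=E(\tfrac12+s)+E(\tfrac12-s)$ therefore satisfies $\psi'(0)=0$ and $\psi''\ge4\Delta^2\psi\ge0$. It follows that $\psi\ge\psi(0)$, and then that $\psi(\tfrac12)\ge(1+\Delta^2/2)\psi(0)$. This is (6).

*Step 2: general pairs.* Let $\mathcal E=\{(x,y)\in\mathcal Z^2:x\subseteq y\}$ and $\tau>0$. Over distributions $\zeta$ on $\mathcal E$, with marginals $\zeta_1$ and $\zeta_2$, minimize
$$\mathrm{KL}(\zeta_1\|\pi_p)+\mathrm{KL}(\zeta_2\|\pi_u)+\tau\sum_{\mathcal E}\zeta\ln\zeta .$$
The minimizer has full support, because the first two terms are finite and convex, while $v\ln v$ has slope $-\infty$ at zero. The stationarity condition reads
$$\tau\ln\zeta(x,y)=\text{const}-\ln\frac{\zeta_1(x)}{\pi_p(x)}-\ln\frac{\zeta_2(y)}{\pi_u(y)}.$$
Hence $\zeta$ has the form treated in Step 1, with $\alpha=\beta=0$ outside $\mathcal Z$.

By optimality, its value of $E(0)+E(1)$ is at most $\mathrm{KL}(X\|\pi_p)+\mathrm{KL}(Y\|\pi_u)+\tau\ln|\mathcal E|$. By order-convexity, its midpoint law $\nu_{1/2}$ is supported on $\mathcal Z$, so $E(1/2)\ge\ln(1/\pi_r(\mathcal Z))$. Apply (6) and let $\tau\to0$. $\square$

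Define the signed measure
$$c=2\pi_u-\pi_r .$$
Every up-set $\mathcal T$ satisfies $c(\mathcal T)\ge\pi_u(\mathcal T)\ge\pi_p(\mathcal T)$. Call an up-set $\mathcal T\subseteq2^J$ *stable* if
$$c(\mathcal T'\setminus\mathcal T)\ge0\quad\text{for every up-set }\mathcal T'\supseteq\mathcal T,\tag{7}$$
$$c(\mathcal T\setminus\mathcal T')\le\tfrac4p\,\pi_p(\mathcal T\setminus\mathcal T')\quad\text{for every up-set }\mathcal T'\subseteq\mathcal T.\tag{8}$$

**Lemma 10** (Exact Junta Theorem). *For every finite $J$, a stable up-set in $2^J$ depends on at most $d=\big\lceil(4/\delta)^{1/\delta^2}/(r(1-r))\big\rceil$ coordinates.*

*Proof.* Suppose that $\mathcal T$ depends on coordinate $j$. Let $\mathcal T_0\subsetneq\mathcal T_1\subseteq2^{J\setminus\{j\}}$ be its sections with $j$ absent and present. The family $\mathcal Z=\mathcal T_1\setminus\mathcal T_0$ is order-convex. Put $z_j=\pi_r(\mathcal Z)>0$.

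Apply (7) to the up-set with both sections equal to $\mathcal T_1$. This gives $2(1-u)\pi_u(\mathcal Z)\ge(1-r)z_j$, and hence
$$2\pi_u(\mathcal Z)\ge z_j.\tag{9}$$
For any down-set $\mathcal L$, apply (8) to the up-set with sections $\mathcal T_0$ and $\mathcal T_0\cup(\mathcal T_1\setminus\mathcal L)$. This gives
$$2u\,\pi_u(\mathcal Z\cap\mathcal L)\le r\,\pi_r(\mathcal Z\cap\mathcal L)+4\pi_p(\mathcal Z\cap\mathcal L).\tag{10}$$

Consider a transportation problem in which each $y\in\mathcal Z$ has supply $2u\pi_u(y)$, each $x\in\mathcal Z$ has capacity $r\pi_r(x)+4\pi_p(x)$, and $y$ may ship to $x$ if $x\subseteq y$. Taking $\mathcal L$ in (10) to be the down-closure of a set of suppliers verifies Hall's condition. Thus all of the supply can be shipped.

Of each shipment into $x$, retain the fraction $4\pi_p(x)/(r\pi_r(x)+4\pi_p(x))$. The discarded mass is at most $rz_j$. By (9), the retained mass is at least $(u-r)z_j=\delta z_j$. Normalizing it gives a random pair $X\subseteq Y$ in $\mathcal Z$. The density of $X$ with respect to $\pi_p$, and that of $Y$ with respect to $\pi_u$, are at most $4/(\delta z_j)$. Lemma 9 now yields
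$$(2+4\delta^2)\ln\frac1{z_j}\le2\ln\frac4{\delta z_j},\qquad\text{that is,}\qquad z_j^2\ge(\delta/4)^{1/\delta^2}.$$

The functions $(\mathbf 1[j\in y]-r)/\sqrt{r(1-r)}$ are orthonormal under $\pi_r$. Their inner products with $\mathbf 1_{\mathcal T}$ are $\sqrt{r(1-r)}\,z_j$. Bessel's inequality gives $r(1-r)\sum_jz_j^2\le1$, which proves the lemma. $\square$

**Proof of Theorem 5.** Take $d$ from Lemma 10. For a family $\mathcal T$ of subsets of $\{1,\dots,M\}$, put
$$N(\mathcal T)=\big\{i\in N:\{j:i\in A_j\}\in\mathcal T\big\},\qquad G_S(\mathcal T)=c(\mathcal T)+\frac2{pn}\,|S\setminus N(\mathcal T)|.$$
Define
$$f(S)=\min\{G_S(\mathcal T):\mathcal T\text{ is an up-set depending on at most }d\text{ coordinates}\}.$$
This function is nonnegative and monotone. The empty up-set gives $f(\emptyset)=0$, and the full up-set gives $f\le1$.

We first show that
$$f(S)\le G_S(\mathcal T)\quad\text{for every up-set }\mathcal T\text{ depending on at most }2d\text{ coordinates}.\tag{11}$$
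Let $J$ be the set of these coordinates, and let $\mathcal T^*$ minimize $G_S$ over all up-sets that depend only on $J$. Enlarging $\mathcal T^*$ cannot increase the second term of $G_S$, so (7) holds. By regularity, shrinking $\mathcal T^*$ to $\mathcal T'$ increases that term by at most $\frac2p(1+\delta)\pi_p(\mathcal T^*\setminus\mathcal T')$, so (8) holds. By Lemma 10, $\mathcal T^*$ depends on at most $d$ coordinates. This proves (11).

Next, let $\mathcal T$ and $\mathcal T'$ attain $f(S)$ and $f(S')$. Their union and intersection depend on at most $2d$ coordinates. The function $c$ is modular, and $N(\cdot)$ preserves unions and intersections. Checking one site at a time shows that, for all $U,U'\subseteq N$,
$$|(S\cup S')\setminus(U\cup U')|+|(S\cap S')\setminus(U\cap U')|\le|S\setminus U|+|S'\setminus U'|.$$
By (11),
$$f(S\cup S')+f(S\cap S')\le G_{S\cup S'}(\mathcal T\cup\mathcal T')+G_{S\cap S'}(\mathcal T\cap\mathcal T')\le f(S)+f(S').$$
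Thus $f$ is submodular.

For (i), take $\mathcal T=\{y:j\in y\}$. Then $N(\mathcal T)=A_j$ and $c(\mathcal T)=2u-r=p+3\delta$.

For the remaining claims, let $\mathcal T$ be any up-set depending on at most $d$ coordinates. If $S$ is as in (ii), or if $S=N$, regularity gives $|S\setminus N(\mathcal T)|\ge(1-\delta)pn(1-\pi_p(\mathcal T))$. Since $c(\mathcal T)\ge\pi_p(\mathcal T)$ and $\delta<1/2$, we get $G_S(\mathcal T)\ge1$. This proves (ii) and $f(N)=1$. Finally, $c(\mathcal T)\ge\pi_p(\mathcal T)\ge|N(\mathcal T)|/((1+\delta)n)$, which gives (iii). $\square$

**Proof of Theorem 6.** We use the $\varepsilon$-net theorem [20] in the following form. There is an absolute constant $C$ such that, for a class of VC dimension at most $v$, a sample of at least $Cv\delta^{-1}\ln(2/\delta)$ independent points meets every member of measure greater than $\delta$, with probability at least $1/2$.

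Let $M=\lceil C(m+1)\delta^{-1}\ln(2/\delta)\rceil$. Draw $A_1,\dots,A_M,S$ independently from $\pi_p$. By Chernoff's bound and a union bound, this family fails to be $2d$-regular with probability at most
$$2(2M+3)^{2d}\exp\big(-\delta^2n\min\{p,1-p\}^{2d}/3\big).$$
For sufficiently small $\gamma$ and large $n$, this is less than $\delta/4$. By Markov's inequality, with probability at least $3/4$ the sets $A_1,\dots,A_M$ have the following property:

(P1) The family $A_1,\dots,A_M,S$ is $2d$-regular with probability at least $1-\delta$ over $S$.

Let $\mathcal V=\operatorname{span}\{1,g_1,\dots,g_m\}$. The families $\{\varphi<1\}$ with $\varphi\in\mathcal V$ are the positivity sets of a vector space of dimension at most $m+1$. They therefore have VC dimension at most $m+1$. So, with probability at least $1/2$:

(P2) Every such family that contains none of the $A_j$ has measure at most $\delta$.

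Fix $A_1,\dots,A_M$ with both properties, and put $\mathcal A=\{A_1,\dots,A_M\}$. By (P1), these sets are $2d$-regular, and the function $f$ of Theorem 5 satisfies $\mathbb E_{\pi_p}f\ge1-\delta$. Linear programming duality gives
$$\max\{P(\mathcal A):\mathbb E_Pg_\lambda=\mathbb E_{\pi_p}g_\lambda\ \forall\lambda\}=\min\{\mathbb E_{\pi_p}\varphi:\varphi\in\mathcal V,\ \varphi\ge\mathbf 1_{\mathcal A}\}.$$
Every feasible $\varphi$ is nonnegative. By (P2), it is at least $1$ with probability at least $1-\delta$. Hence some distribution $P$ matches the moments and has $P(\mathcal A)\ge1-\delta$. By (i) and $f\le1$, it satisfies $\mathbb E_Pf\le p+4\delta$. $\square$

#### 4.3.3 Consequences for Interdiction

**Proof of Theorem 2.** The second limit follows from Theorem 4. For the first, let $t/D\to0$, so that $D\to\infty$. Fix $\delta$ and take $n=D$. There are at most $(en/t)^t=e^{o(n)}$ monomials of degree at most $t$. Theorem 6 therefore eventually supplies $f$ and $P\in\mathfrak P_t(\mathbf p)$, where all $p_i=p$.

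Take $k=1$ and give both players budget $n$. Attacking every site is optimal under every distribution, and it leaves the defender with $f(F)$. Hence $\Phi_R^*\le p+4\delta$ and $\Phi_A^*\ge\Phi_N^*\ge1-\delta$. Also $\Phi_R^*\ge p>0$ by Observation 1(b). Let $\delta\to0$ and use Observation 1(c). $\square$

**Proof of Corollary 7.** Part (a) follows directly from Theorem 4.

For (b), fix $\delta$ and integers $0<\ell<L$, and put $\phi=\ell/L$. Take $L$ disjoint blocks of $n_0=\lfloor D/L\rfloor$ sites. If $t/D$ is small enough, Theorem 6 gives a function $f$ and a distribution $P_0$ on one block that matches all moments up to order $t$. Let the objective be the sum of a copy of $f$ on each block. Give the defender budget $Ln_0$ and the attacker budget $\ell n_0$.

Suppose that $\mathbf x$ attacks a fraction $s_b$ of block $b$. Let $I$ consist of the $\ell$ blocks with the smallest $s_b$, so that $\sum_{b\in I}s_b\le\ell^2/L$. Under $P$, let the blocks be independent, with law $P_0$ in $I$ and $\pi_p$ elsewhere. Then $P\in\mathfrak P_t(\mathbf p)$.

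Under attack $\mathbf x$, a block outside $I$ contributes at least $1-\delta$ in expectation. For $b\in I$, let $Y$ be the unattacked part of the block. By (iii), $f(Y)\ge1-s_b-\delta$. The argument of Observation 1(b), applied to $f(Y\cup\cdot)-f(Y)$, shows that this block contributes at least
$$f(Y)+p(1-f(Y))\ge1-(1-p)s_b-\delta .$$
On the other hand, attacking exactly the blocks in $I$ leaves an expected reward of at most $L-\ell+\ell(p+4\delta)$. The optimal value under $P$ is at least $pL>0$, and the ratio of the value of $\mathbf x$ to it is at least
$$\frac{1-\delta-(1-p)\phi^2}{1+4\delta-(1-p)\phi}.$$
This tends to $2/(1+\sqrt p)$ as $\delta\to0$ and $\phi\to1/(1+\sqrt p)$. $\square$

## 5 Conclusion

For monotone $k$-submodular interdiction with the exact moments of independent attack outcomes, the defender's budget determines how much moment information closes the DRR–DRO interval in the worst case. Orders much larger than the budget make the risk-receptive, risk-neutral and robust models nearly identical. Orders much smaller than the budget leave the same worst-case ratio as first moments. At the failure probability $1/4$ used in [1], that ratio is $4$.

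The lower bound is asymptotic, and the constant $\gamma$ that we obtain is very small. The construction also uses general monotone submodular functions. We have not determined whether budgeted coverage and facility-location objectives, such as those in the experiments of [1], allow the interval to close at a lower order.
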